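# The ordered one-dimensional Kohonen algorithm with a positive, strictly decreasing neighborhood function: convergence for arbitrary bounded stimuli under suitable steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional Kohonen algorithm after self-organization, with a positive and strictly decreasing neighborhood function, such as a Gaussian one. For steps $c/t^\nu$ with $2/3<\nu\le1$, we prove that the weights converge *a.s.* to a single, possibly random, equilibrium for *every* non-degenerate distribution of the i.i.d. stimuli on $[0,1]$. The distribution may be multimodal, singular or discrete, and the equilibria need not be isolated. In the definition of an equilibrium, an atom on the border of two cells may be shared between them. For $0<\nu\le2/3$ we prove that all limit points are equilibria. The proof combines a small change of the stimuli distribution with a contraction estimate for cooperative linear systems that does not depend on the size of their coefficients.

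## 1 Introduction

The mathematical study of the Self-Organizing Map (S.O.M.) started with T. Kohonen [12], who considered a chain of units receiving scalar stimuli. M. Cottrell and J.C. Fort [6] treated uniform stimuli rigorously. C. Bouton and G. Pagès [5], then J.C. Fort and G. Pagès [8], extended the analysis to other distributions and neighborhood functions. A. Sadeghi [14] observed that the mean differential equation (ODE) is cooperative once the weights are ordered, and derived convergence results for non-uniform stimuli. M. Benaïm, J.C. Fort and G. Pagès [3] proved that, under a log-concavity assumption on the stimuli density, the ordered algorithm converges *a.s.* to a unique equilibrium.

The general theory of cooperative stochastic algorithms was developed later by M. Benaïm [1] and by M. Benaïm and M. Faure [2]. It allows several equilibria, but requires a smooth irreducible vector field and a non-degenerate noise. For the S.O.M. these are real restrictions. Gaps in the support of the stimuli can destroy irreducibility, and atoms make the vector field discontinuous. Both occur when the stimuli are drawn from a data set.

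In this paper we remove all assumptions on the shape and regularity of the stimuli distribution on $[0,1]$. In exchange, the neighborhood function must be positive and strictly decreasing, and the steps $\varepsilon_t$ must decrease regularly. Starting from ordered weights, we show that all limit points are equilibria if $\sum\varepsilon_t^p<\infty$ for some $p$. If this holds for some $p<3/2$, the algorithm converges.

Three classical ideas are used: the contraction of ratios by positive operators, due to G. Birkhoff [4] and E. Hopf [11]; M. Hirsch's principle [10] that most members of an ordered family of trajectories behave well; and the comparison of two processes through their likelihood ratio. What we need of them is proved below.

Section 2 gives the definitions, the known results and the main theorem. Section 3 establishes the monotonicity properties of the mean function. Section 4 is devoted to linear systems. Their estimate is applied to the S.O.M. in section 5, and convergence is proved in section 6.

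## 2 Setting and results

### 2.1 The algorithm

There are $n\ge2$ units. The neighborhood function $\sigma$ is even and satisfies

$$(D_\sigma)\qquad 1=\sigma(0)>\sigma(1)>\dots>\sigma(n-1)>0 .$$

The stimuli $(\omega^t)_{t\ge1}$ are i.i.d. with distribution $\mu$ on $[0,1]$. Let $O:=\{x\in\mathbb R^n: x_1\le\dots\le x_n\}$ and $m_k(x):=(x_k+x_{k+1})/2$ for $1\le k<n$. Starting from $X^0\in O\cap[0,1]^n$, each iteration has two phases.

(i) *Competition.* The winning unit is
$$k(x,\omega):=1+\operatorname{card}\{k: m_k(x)<\omega\}.$$
For distinct weights this is the unit nearest to $\omega$, with ties going to the lower index.

(ii) *Cooperation.* The weights are updated by
$$X^{t+1}=X^t+\varepsilon_{t+1}H(X^t,\omega^{t+1}),\qquad H_i(x,\omega):=\sigma(i-k(x,\omega))(\omega-x_i).$$

The set $O\cap[0,1]^n$ is absorbing (see Lemma 1). For $p>1$, our assumption on the steps $\varepsilon_t\in(0,1)$ is

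$$(S_p)\qquad (\varepsilon_t)\text{ is non-increasing},\qquad \sup_t\Big(\frac1{\varepsilon_{t+1}}-\frac1{\varepsilon_t}\Big)<\infty,\qquad \sum_t\varepsilon_t^p<\infty .$$

It implies $\sum\varepsilon_t=\infty$. It holds for $\varepsilon_t=c/(t+t_0)^\nu$ when $1/p<\nu\le1$.

### 2.2 Notations and known results

Inequalities between vectors are componentwise, $|\cdot|$ is the sup norm, and $\mathbf 1:=(1,\dots,1)$. The mean function is
$$F(x):=\int H(x,\omega)\,\mu(d\omega),\qquad x\in O .$$
It is denoted by $-h$ in [3]. For $x_1<\dots<x_n$ and $\pi\in[0,1]^{n-1}$, define $F^\pi(x)$ by the same integral, except that a fraction $\pi_k$ of the mass $\mu(\{m_k(x)\})$ is won by unit $k+1$ instead of unit $k$.

**Definition 1.** *A point $x$ with $x_1<\dots<x_n$ is an equilibrium if $F^\pi(x)=0$ for some $\pi$.*

If no midpoint of $x$ carries an atom, and in particular if $\mu$ is continuous, this just means $F(x)=0$.

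The closest earlier results are the following.

(a) *Log-concave stimuli* [3]. Suppose that $\mu$ has a density $f>0$ on $(0,1)$ which is strictly log-concave, or log-concave with $f(0_+)+f(1_-)>0$. Suppose that $\sigma$ is non-increasing on $\mathbb N$, with $\sigma(k_0+1)<\sigma(k_0)$ for some $k_0<(n-1)/2$. Then the equilibrium is unique. The ordered algorithm converges to it *a.s.* if $\sum\varepsilon_t=\infty$ and $\sum\varepsilon_t^p<\infty$ for some $p$.

(b) *Smooth cooperative algorithms.* For a $C^2$ cooperative, irreducible and dissipative field, [1] proves convergence to the set of equilibria under conditions on the steps and the noise. For the step $1/t$ and a uniformly non-degenerate noise, [2] shows that the limit set is an ordered arc of equilibria. It is a single point when the field is real analytic.

(c) *Discrete stimuli.* These were approached through Robbins–Monro theory in [13]. The survey [7, section 6] describes the difficulty caused by stimuli lying on the borders of the cells.

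### 2.3 The main result

**Theorem 1.** *Let $\mu$ be any probability distribution on $[0,1]$ other than a Dirac mass. Assume $(D_\sigma)$ and $X^0\in O\cap[0,1]^n$.*

*(a) If $(S_p)$ holds for some $p$, the set of limit points of $(X^t)$ is a.s. a compact connected set of equilibria.*

*(b) If $(S_p)$ holds for some $p<3/2$, then $X^t$ converges a.s. to a possibly random equilibrium.*

**Remarks.** 1. If $\mu$ is a Dirac mass, all weights obviously converge to its atom.

2. If the set of equilibria is totally disconnected, (a) gives convergence for every $p$. This includes the log-concave case, by the uniqueness result of [3].

3. Uniqueness fails in general, and there may even be a continuum of equilibria. Take $n=2$ and $w=\sigma(1)$. Let $\Lambda$ be the continuous function on $[w,1]$ which vanishes at both ends, equals $-\sqrt{y(1+w-y)}$ on the middle third, and is affine on the other two thirds. It is convex. Let $\mu$ be the image of the uniform distribution on $[w,1]$ by $\Lambda'$. For every $y$ inside the middle third, the point $\big(\Lambda(y)/y,\,-\Lambda(y)/(1+w-y)\big)$ has midpoint $\Lambda'(y)$ and is a zero of $F$. An affine map brings this example into $[0,1]$.

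The proof has three steps.

1. We bound the velocity of a cooperative system by its monotone part and by the response of the system to a small upward push.
2. We couple $X$ with an algorithm $Y\ge X$ whose stimuli are slightly biased upward, and apply this bound to a smooth trajectory lying between them. Monotone motion is irreversible, so its total amount is finite.
3. The laws of $X$ and $Y$ are so close that $Y-X$ is, on average, much smaller than the oscillation of $X$. The oscillation is therefore bounded by a small multiple of itself, up to controlled errors.

## 3 Monotonicity of the mean function

Let $e_-<e_+$ be the extreme points of the support of $\mu$. Set
$$w:=\sigma(n-1),\qquad d:=\min_{0\le k\le n-2}(\sigma(k)-\sigma(k+1)).$$
Define $g>0$ by
$$8g:=\min\Big\{d\inf_{m\in\mathbb R}\mathbb E|\omega^1-m|,\ \ w\,\mathbb E(\omega^1-e_-),\ \ w\,\mathbb E(e_+-\omega^1)\Big\},$$
and let $c_0:=dg/2$. The *gaps* are the affine functions
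$$g_0(x):=x_1-e_-,\qquad g_i(x):=x_{i+1}-x_i\ \ (1\le i<n),\qquad g_n(x):=e_+-x_n .$$
We also set
$$O_g:=\{x\in\mathbb R^n: g_i(x)\ge g,\ 1\le i<n\},\qquad Q(x):=\mathbb E\,[n-k(x,\omega^1)],\qquad q(x):=x+Q(x)\mathbf 1 .$$

**Lemma 1.** *(a) The algorithm stays in $O\cap[0,1]^n$. For $x\in O$ and $0\le i\le n$,*
$$\nabla g_i\cdot F(x)\ge 8g-g_i(x)_+ .$$

*(b) If $x\le y$ belong to $O_g$, then $Q(x)\le Q(y)$, $H(y,\omega)-H(x,\omega)\ge-(y-x)$ for every $\omega$, and*
$$F(y)-F(x)\ge-(y-x)+c_0\,(Q(y)-Q(x))\mathbf 1. \tag{1}$$
*If moreover $x,y\in[0,1]^n$, then*
$$\mathbb E\,(H_i(y,\omega^1)-H_i(x,\omega^1))^2\le4\,(q_i(y)-q_i(x)). \tag{2}$$

**Proof.** (a) Write $k=k(x,\omega)$. For $1\le i<n$,
$$H_{i+1}-H_i=(\sigma(i+1-k)-\sigma(i-k))(\omega-m_i)-\tfrac12(\sigma(i+1-k)+\sigma(i-k))\,g_i .$$
Since $k\le i$ exactly when $\omega\le m_i$, this is at least $d|\omega-m_i|-g_i$. This gives both the preservation of the order and the inequality. For $i=0$, use $H_1\ge w(\omega-e_-)-(g_0)_+$ for $\omega\ge e_-$. The case $i=n$ is symmetric.

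(b) Let $z$ move along the segment from $x$ to $y$. The winner is non-increasing. The continuous variation of $H_i(z,\omega)$ adds up to at least $-(y_i-x_i)$. When $m_k(z)$ reaches $\omega$, the winner passes from $k+1$ to $k$, and $H_i$ jumps by
$$c_{ik}(z):=(\sigma(i-k)-\sigma(i-k-1))\,(m_k(z)-z_i).$$
The two factors have the same sign, so $c_{ik}\ge c_0$. Hence
$$H_i(y,\omega)-H_i(x,\omega)\ge-(y_i-x_i)+c_0\,(k(x,\omega)-k(y,\omega)),$$
and (1) follows by integration.

For (2), the difference has modulus at most $y_i-x_i\le1$ when the winners agree. Otherwise it has modulus at most 2, and this happens with probability at most $Q(y)-Q(x)$. ⋄

We shall also use a regularized mean function. Convolve $\mu$ with a smooth even density supported in $[-r_0,r_0]$, and let $f$ be the resulting density. Denote by $\tilde F,\tilde q$ the functions associated with $f$. By translation invariance, $\tilde F(x)$ and $\tilde q(x)$ are the averages of $F(x-r\mathbf 1)$ and $q(x-r\mathbf 1)$ with respect to the smoothing density. In particular, $\tilde F$ satisfies Lemma 1(a) for $1\le i<n$, and $\tilde F+\mathrm{Id}$ is non-decreasing on $O_g$.

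**Lemma 2.** *Let $\alpha:=c_0/2$ and $0\le\kappa\le\alpha$. The field $\tilde F-\kappa\tilde q$ is smooth on the interior of $O$. At each point of $O_g\cap[0,1]^n$ its Jacobian has the form*
$$A=-\mathrm{Diag}(W_i)+B,\qquad w\le W_i\le2,\qquad b_j\le B_{ij}\le b_j/\alpha\quad\text{for all } i,j, \tag{3}$$
*for some numbers $b_j\ge0$.*

**Proof.** We have
$$H_i(x,\omega)=(\omega-x_i)\Big(\sigma(i-n)+\sum_{k<n}(\sigma(i-k)-\sigma(i-k-1))\mathbf 1_{\{\omega\le m_k\}}\Big).$$
Integrating against $f$ and differentiating gives
$$W_i=\kappa+\int\sigma(i-k(x,\omega))f(\omega)\,d\omega,\qquad B_{ij}=\frac12\sum_k f(m_k)\,(c_{ik}(x)-\kappa),$$
where $k$ runs over $\{j-1,j\}\cap\{1,\dots,n-1\}$. Since $c_0\le c_{ik}\le1$, we may take $b_j=\frac\alpha2\sum_kf(m_k)$. ⋄

The numbers $b_j$ may vanish, or be arbitrarily large as $r_0\to0$. The constants $w$ and $\alpha$ do not depend on $r_0$.

For a right-continuous path $x(\cdot)$ with left limits in $O$, define its *residual* by
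$$M^x(\tau):=x(\tau)-\int_0^\tau F(x(r))\,dr .$$
We call a function *$\eta$-flat* if its increments over intervals of length at most 1 have norm at most $\eta$.

**Lemma 3.** *(a) Let $y(\tau)=\int_s^\tau\phi+R(\tau)$ be real and right-continuous with left limits, where $R$ is $\eta$-flat. Suppose that $\phi\ge2\eta$ at all times of $[s,\tau)$ at which $y\le b$. Then*
$$y(\tau)\ge\min\{b-\eta,\ y(s)+\eta(\tau-s)\}-\eta .$$

*(b) Suppose that, on $[s,\infty)$, the path $x$ stays in $O_g$ and $M^x$ is $\eta$-flat. Let $z\in O_g$ and $b\ge2\eta>0$. If $F(z)\ge4b\mathbf 1$ and $x(s)\ge z+2b\mathbf 1$, then $x\ge z+b\mathbf 1$ on $[s,\infty)$. Likewise, if $F(z)\le-4b\mathbf 1$ and $x(s)\le z-2b\mathbf 1$, then $x\le z-b\mathbf 1$ on $[s,\infty)$.*

**Proof.** (a) Let $r$ be the supremum of the times in $[s,\tau]$ at which $y>b$. The jumps of $y$ are at most $\eta$, so $y(r)\ge b-\eta$. If there is no such time, take $r=s$. In both cases,
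$$y(\tau)\ge y(r)+2\eta(\tau-r)-\eta(\tau-r+1).$$

(b) As long as $x\ge z$, (1) gives $F_i(x)\ge4b-(x_i-z_i)$. Apply (a) to $x_i-z_i$ with the level $2b$. It gives $x\ge z+b\mathbf 1$ up to and including the first exit time from $\{x\ge z\}$. By right-continuity, this time is infinite. The other case is symmetric. ⋄

## 4 Cooperative linear systems

In this section $A(\tau)$, $0\le\tau\le T$, is any continuous family of matrices of the form (3), with $0<\alpha<1$. Its resolvent $\Phi(\tau,s)$ has non-negative entries and satisfies $\Phi(\tau,s)\ge e^{-2(\tau-s)}I$. The constants depend only on $w$ and $\alpha$. For a vector $y$, set
$$y_*:=\min_iy_i,\qquad \Gamma(y):=\max\{y_*,\,(-y)_*,\,0\}.$$
The function $\Gamma$ is 1-Lipschitz. It is positive exactly when all components of $y$ have the same strict sign.

### 4.1 Contraction of ratios

Part (b) of the next lemma is a differential form of the Birkhoff–Hopf contraction.

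**Lemma 4.** *(a) Let $y\ge0$ solve $y'=Ay+\eta(\tau)\mathbf 1$ with $\eta\ge0$. For $s\le\tau$,*
$$|y(\tau)|\le e^{-w(\tau-s)}|y(s)|+C\max_{[s,\tau]}y_* .$$
*If $\tau-s\le1$, the maximum may be replaced by $y_*(\tau)$.*

*(b) Let $y'=Ay$ and $z'=Az$ on $[s,T]$, with $y_*(s)>0$ and $-y(s)\le z(s)\le y(s)$. There is a constant $\varrho\in[-1,1]$ such that, for all $\tau\in[s,T]$,*
$$|z(\tau)-\varrho\,y(\tau)|\le2\,|y(\tau)|^{1-\alpha}\big(e^{-w(\tau-s)}|y(s)|\big)^\alpha .$$

**Proof.** Put $\beta:=\sum_jb_jy_j+\eta$, with $\eta=0$ in (b). Then
$$-2y_i+\beta\le y_i'\le-wy_i+\beta/\alpha .$$

(a) For $\tau-s\le1$ this gives $y_*(\tau)\ge e^{-2}\int_s^\tau\beta$ and $|y(\tau)|\le e^{-w(\tau-s)}|y(s)|+\alpha^{-1}\int_s^\tau\beta$. The general case follows by iteration.

(b) The ratios $\varrho_i:=z_i/y_i$ satisfy
$$\varrho_i'=\sum_jB_{ij}\,\frac{y_j}{y_i}\,(\varrho_j-\varrho_i).$$
The intervals $[\min_i\varrho_i,\max_i\varrho_i]$ are therefore nested. Let $\varrho$ belong to all of them, and let $\Omega$ be their length. Using $B_{ij}\ge b_j$ at a maximizing and at a minimizing index, we get almost everywhere
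$$\Omega'\le-\frac{\beta}{|y|}\,\Omega,\qquad\text{while}\qquad(\log|y|)'\le-w+\frac\beta{\alpha|y|}.$$
So $\Omega\,|y|^\alpha e^{\alpha w\tau}$ is non-increasing. We conclude from $\Omega(s)\le2$ and $|z-\varrho y|\le\Omega|y|$. ⋄

### 4.2 An estimate of the velocity

In the application, $v$ will be the velocity of a trajectory and $u$ its response to an upward push.

**Proposition 1.** *There are $c,C,L_0>0$ with the following property. Let $L\ge L_0$, $\theta_0>0$, and let $\theta$ be a positive continuous function. Suppose that, almost everywhere on $[0,T]$,*
$$u'=Au+\theta\mathbf 1,\qquad v'=Av+\xi,\qquad|\xi|\le L\theta,$$
*where $u,v$ are absolutely continuous, $u(0)=\theta_0\mathbf 1$ and $|v(0)|\le2$. Let $U:=\max_{[0,T]}|u|$. Then, for all $\tau\in[0,T]$,*
$$|v(\tau)|\le C\max_{r\le\tau}e^{-c(\tau-r)}\Gamma(v(r))+C\big(1+e^{-c\tau}L(L+\theta_0^{-1})\big)U+L^C\max\theta .$$

**Proof.** *Step 1 (the initial condition).* Let $y^0:=2\Phi(\cdot,0)\mathbf 1$ and $v^0:=\Phi(\cdot,0)v(0)$. Then $y^0\le2u/\theta_0$ and $-Lu\le v-v^0\le Lu$. Let $\varrho_0$ be given by Lemma 4(b) for the pair $(y^0,v^0)$, and set
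$$z:=\varrho_0y^0+v-v^0,\qquad y:=|\varrho_0|y^0+Lu .$$
We have $z'=Az+\xi$, $y'=Ay+L\theta\mathbf 1$ and $-y\le z\le y$. Since $U\ge\theta_0$, we also have
$$|v(\tau)-z(\tau)|\le4e^{-\alpha w\tau}U/\theta_0,\qquad |y|\le|z|+2LU,\qquad|y|\le(L+2/\theta_0)U. \tag{4}$$

*Step 2 ($z$ is almost proportional to $y$).* Put $\epsilon:=L^{-1/\alpha}$ and $T_1:=w^{-1}\log(1/\epsilon)$. Take $L_0$ large enough that $T_1\ge1$. Fix $r\in[T_1,T]$ and let $N:=\max_{[r-T_1,r]}|y|$. We claim that, for some $\varrho\in[-1,1]$,
$$|z(\tau)-\varrho y(\tau)|\le CN/L+L^C\max\theta\qquad\text{for }\tau\in\{r-1,r\}. \tag{5}$$

Let $s$ be the first time in $[r-T_1,r]$ at which $y_*\ge\epsilon N$, with $s=r$ if there is none. Then
$$e^{-w(r-\tau)}|y(\tau)|\le C\epsilon N\qquad\text{for } r-T_1\le\tau\le s. \tag{6}$$
This is immediate if $s=r-T_1$, and follows from Lemma 4(a) otherwise. Hence (5) holds for any $\varrho\in[-1,1]$ when $\tau\le s$.

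Suppose now that $s<r$. Set $\bar y:=\Phi(\cdot,s)y(s)$ and $\bar z:=\Phi(\cdot,s)z(s)$. On $[s,r]$ we have
$$e^{-2T_1}\epsilon N\,\mathbf 1\le\bar y\le y\le N\mathbf 1 .$$
Since $\bar y(\tau)=\Phi(\tau,\tau')\bar y(\tau')$, it follows that $|\Phi(\tau,\tau')\mathbf 1|\le e^{2T_1}/\epsilon$ for $s\le\tau'\le\tau\le r$. By variation of constants,
$$|y-\bar y|+|z-\bar z|\le2T_1e^{2T_1}\epsilon^{-1}L\max\theta\le L^C\max\theta\qquad\text{on }[s,r].$$
Lemma 4(b) and (6) provide $\varrho$ such that $|\bar z-\varrho\bar y|\le CN\epsilon^\alpha=CN/L$ on $[\max(s,r-1),r]$. This proves (5).

*Step 3 (conclusion).* By Lemma 4(a),
$$|\varrho y(r)|\le e^{-w}|\varrho y(r-1)|+C\,\Gamma(\varrho y(r)).$$
With (5) and (4), this gives, for $r\ge T_1$,
$$|z(r)|\le e^{-w}|z(r-1)|+\frac CL\max_{[r-T_1,r]}|z|+C\,\Gamma(z(r))+CU+L^C\max\theta. \tag{7}$$

Let $c:=\alpha w/2$, so that $e^{cT_1}=L^{1/2}$. Given $\tau$, choose $r\in[0,\tau]$ maximizing $e^{cr}|z(r)|$. Then $|z(\tau)|\le e^{-c(\tau-r)}|z(r)|$.

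If $r<T_1$, (4) gives $|z(\tau)|\le e^{-c\tau}L^{1/2}(L+2/\theta_0)U$.

If $r\ge T_1$, the first two terms on the right of (7) add up to at most $(e^{c-w}+CL^{-1/2})|z(r)|$. For $L_0$ large they are absorbed by the left side.

In both cases, the first inequality of (4) allows us to replace $z$ by $v$. ⋄

## 5 Application to the Kohonen S.O.M.

From now on $(S_p)$ holds for some $p$. Constants may depend on $n$, $\sigma$, $\mu$ and the step sequence.

### 5.1 The time scale and a biased algorithm

Let $\tau_t:=\varepsilon_1+\dots+\varepsilon_t$, and set $X(\tau):=X^t$ on $[\tau_t,\tau_{t+1})$. Define the noise scale by $\delta(\tau_t):=\sqrt{\varepsilon_{t+1}}$, with $\log\delta$ affine between these times. By $(S_p)$, $\delta$ is non-increasing and
$$|\delta'|\le C\delta,\qquad\sum_{k\in\mathbb N}\delta(k)^{2(p-1)}<\infty. \tag{8}$$

We cut time into blocks. Starting from a large integer $s_0$, let
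$$s_{j+1}:=s_j+\lceil\ell_j^2\rceil,\qquad\ell_j:=\log(1/\delta(s_j)).$$
By (8), $\ell_{j+1}\le C\ell_j^2$. Our aim is to estimate the oscillations
$$R_j:=\sup_{s_j\le\tau\le s_{j+1}}|X(\tau)-X(s_j)| .$$

Fix $\gamma\in(0,1/10)$. All statements below are for $j$ large enough, and we write
$$s:=s_{j-1},\qquad\bar s:=s_{j+2},\qquad T=T_j:=\bar s-s,\qquad K=K_j:=\delta(s)^{-\gamma},$$
$$\theta(\tau):=\delta(\tau)/K,\qquad\kappa(\tau):=K^2\delta(\tau).$$
The length $T$ is bounded by a power of $\log K$. So is the logarithm of the number of iterations in $[s,\bar s+1]$. A quantity is called *negligible* if it is $O(\delta(s)^m)$ for every $m$ as $j\to\infty$. By (8), negligible quantities are summable in $j$.

Let $\mu_-$ and $\mu_+$ be $\mu$ conditioned on $[e_-,e_-+g]$ and on $[e_+-g,e_+]$ respectively. For small $\theta$ we can write $\mu=(1-\theta)\mu_\theta+\theta\mu_-$, where $\mu_\theta$ is a probability distribution.

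We construct $X$ together with a second Kohonen algorithm $Y$, with $Y^0=X^0$. Both receive the same stimulus at iteration $t+1$ unless $s\le\tau_t<\bar s$. In that case, with $\theta=\theta(\tau_t)$ and independently of the past:

- with probability $1-\theta$, they receive a common stimulus of distribution $\mu_\theta$;
- with probability $\theta$, the stimulus of $X$ is drawn from $\mu_-$ and that of $Y$ from $\mu_+$.

Thus $X$ has its original law, and $Y=X$ on $[0,s]$.

**Lemma 5.** *For every measurable functional $\Xi$ of the whole path with $|\Xi|\le1$,*
$$|\mathbb E\,\Xi(Y)-\mathbb E\,\Xi(X)|\le K^{-1/2}\,\mathbb E|\Xi(X)|+o_j,$$
*where $o_j$ is negligible and does not depend on $\Xi$.*

**Proof.** The function $f_0:=d(\mu_+-\mu_-)/d\mu$ is bounded and centered. We have $\mathbb E\,\Xi(Y)=\mathbb E[D\,\Xi(X)]$, where
$$D:=\prod_{s\le\tau_t<\bar s}\big(1+\theta(\tau_t)f_0(\omega^{t+1})\big).$$
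Over these iterations, $\sum\theta(\tau_t)^2\le(T+1)K^{-2}$. Hence $\mathbb ED^2\le2$ and $\log D=\sum\theta(\tau_t)f_0(\omega^{t+1})+O(TK^{-2})$. Hoeffding's inequality gives
$$\mathbb P(|D-1|>K^{-1/2})\le2e^{-cK/T}.$$
By the Cauchy–Schwarz inequality, this event makes a negligible contribution. ⋄

Set $c_1:=wg$, $C_0:=5+1/g$ and $\mathcal G:=\{x: g_i(x)\ge4g,\ 0\le i\le n\}$. For $x\in\{X,Y\}$, let
$$N^x(\tau):=M^x(\tau)+\int_s^\tau\kappa(r)\,q(x(r))\,dr .$$
The added integral will absorb the difference between the noises of the two algorithms. We measure their distance by
$$S:=\sum_{k=s}^{\bar s}\sum_{i=1}^n|Y_i(k)-X_i(k)| .$$

**Lemma 6.** *The following hold on an event $\mathcal A_j$ whose complement has negligible probability.*

*(i) For $x\in\{X,Y\}$ and $s-C_0\le\tau\le\tau'\le\tau+1$,*
$$|M^x(\tau')-M^x(\tau)|\le\delta(\tau)^{1-\gamma}.$$

*(ii) On $[s,\infty)$ both paths stay in $\mathcal G$ and $X\le Y$. Moreover $\sup_{[s,\bar s]}|Y-X|\le CS$.*

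*(iii) For $s\le\tau\le\bar s$ and $0\le\tau'-\tau\le K^{-4}$,*
$$|M^X(\tau')-M^X(\tau)|\le K^{-3/2}\delta(\tau).$$

*(iv) For $s\le\tau\le\tau'\le\min(\tau+1,\bar s)$,*
$$(N^Y-N^X)(\tau')-(N^Y-N^X)(\tau)\ge\Big(c_1\int_\tau^{\tau'}\theta-2K^{-1/4}\theta(\tau)\Big)\mathbf 1 .$$

**Proof.** The sequence $M^X(\tau_t)$ is a martingale with increments bounded by $2\varepsilon_{t+1}$. So is $M^Y(\tau_t)$, up to a drift $O(\theta)$ per unit time. Replacing the ends of an interval $[\tau,\tau']$ by neighboring times $\tau_t$ costs $O(\delta(\tau)^2)$, which is harmless in all the estimates.

(i) By the maximal Azuma–Hoeffding inequality, the probability of a failure within $[k,k+2]$ is at most $C\exp(-c\delta(k)^{-2\gamma})$. The sum over $k\ge s-C_0-1$ is negligible by (8).

(iii) The same inequality gives a bound $Ce^{-cK}$ for each starting iteration. The sum of these bounds is negligible.

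(ii) Assume (i). By Lemma 1(a), we can apply Lemma 3(a) to each gap from time $s-C_0$, with $\eta=g$ and $b=6g$. Gaps are always at least $-1$, so both paths lie in $\mathcal G$ from time $s$ on.

As long as both paths remain in $\mathcal G$, induction gives
$$Y^{t+1}-X^{t+1}\ge(1-\varepsilon_{t+1})(Y^t-X^t)\ge0 .$$
For a common stimulus this is Lemma 1(b). Otherwise all weights of $X$ move down and all weights of $Y$ move up. Comparing each time with the next integer gives the bound by $CS$.

(iv) We use the exponential supermartingale argument of [9]. Fix $i$ and an iteration $t_0$ with $s\le\tau_{t_0}<\bar s$. Consider the iterations $t\ge t_0$ with $\tau_t<\min(\tau_{t_0}+1,\bar s)$, stopped as soon as one of the paths has been outside $\mathcal G$ since time $s$.

Let $\varepsilon_{t+1}\Delta_t$ be the increment of $Y_i-X_i$, and let $\bar\Delta_t$ be the conditional mean of $\Delta_t$. By the definition of $\mathcal G$,
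$$\bar\Delta_t\ge F_i(Y^t)-F_i(X^t)+2c_1\theta(\tau_t).$$
By (2), the conditional variance of $\Delta_t$ is at most $4v_t$, where
$$v_t:=q_i(Y^t)-q_i(X^t)+\theta(\tau_t).$$

Put $\zeta:=K^{3/2}/\delta(\tau_{t_0})$. Then $\zeta\varepsilon_{t+1}|\Delta_t-\bar\Delta_t|\le1$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the process
$$\exp\Big(-\zeta\sum\varepsilon_{t+1}(\Delta_t-\bar\Delta_t)-4\zeta^2\sum\varepsilon_{t+1}^2v_t\Big)$$
is a supermartingale. Outside an event of probability $\exp(-K^{1/4})$, all partial sums therefore satisfy
$$\sum\varepsilon_{t+1}(\Delta_t-\bar\Delta_t)\ge-\sum(4\zeta\varepsilon_{t+1})\,\varepsilon_{t+1}v_t-K^{-1/4}\theta(\tau_{t_0}).$$
Throughout the interval considered, $4\zeta\varepsilon_{t+1}\le\min(\kappa,c_1)$. The part of $v_t$ involving $q_i$ is thus compensated by the integral in $N^Y-N^X$. The part $\theta(\tau_t)$ uses at most half of the drift $2c_1\theta(\tau_t)$. A union bound over $i$ and $t_0$ completes the proof. ⋄

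### 5.2 Smooth trajectories between the two algorithms

We now work pathwise on $\mathcal A_j$. Let $\varphi$ be a smooth probability density supported in $(0,1)$, and set
$$\bar N(\tau):=\int\varphi(r)\,N^X(\tau+K^{-4}r)\,dr,\qquad\psi:=\bar N'.$$
By Lemma 6(iii), $N^X$ varies by at most $2K^{-3/2}\delta(\tau)$ on $[\tau,\tau+K^{-4}]$. Hence, on $[s,\bar s]$,
$$|\bar N-N^X|\le2K^{-1/2}\theta,\qquad|\psi|\le K^3\delta,\qquad|\psi'|\le K^7\delta. \tag{9}$$

For a right-continuous function $R$ of bounded variation, write
$$\mathcal IR(\tau):=\int_{(s,\tau]}e^{-2(\tau-r)}\,dR(r),\qquad\Theta(\tau):=\int_s^\tau e^{-2(\tau-r)}\theta(r)\,dr .$$

Suppose that $R(r')-R(r)\ge-\epsilon\,\theta(r)$ whenever $0\le r'-r\le1$. Then $\mathcal IR(\tau)\ge-C\epsilon\,\Theta(\tau)$ for $\tau\ge s+1$. To see this, cut $(s,\tau]$ into intervals $(r_1,r_2]$ of length between $1/2$ and $1$. The weight is increasing in $r$, so integration by parts bounds the contribution of each interval below by $-\epsilon\,\theta(r_1)e^{-2(\tau-r_2)}$. It remains to use (8).

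Applying this to (9) and to Lemma 6(iv), we obtain on $[s+1,\bar s]$
$$|\mathcal I\bar N-\mathcal IN^X|\le CK^{-1/2}\Theta,\qquad\mathcal IN^Y-\mathcal IN^X\ge(c_1-CK^{-1/4})\,\Theta\,\mathbf 1. \tag{10}$$

Choose the smoothing radius $r_0:=\frac{c_1}8\min_{[s+1,\bar s]}\Theta$, which is at most $\delta(s)$. For $\lambda\in[c_1/3,2c_1/3]$, let $Z=Z^\lambda$ solve
$$\begin{aligned}Z'&=\tilde F(Z)-\kappa\,\tilde q(Z)+\psi+\lambda\theta\mathbf 1,\\ Z(s+1)&=\big(X+\mathcal I\bar N-\mathcal IN^X+\lambda\Theta\mathbf 1\big)(s+1).\end{aligned} \tag{11}$$

**Lemma 7.** *On $[s+1,\bar s]$, the solution $Z^\lambda$ exists, stays in $O_g$, and satisfies $X\le Z^\lambda\le Y$.*

**Proof.** The gaps $g_i(Z)$, $1\le i<n$, start above $3g$. By Lemma 1(a) and (9), such a gap has a positive derivative whenever it equals $3g$. So $Z$ stays in $O_g$. It exists up to $\bar s$ because the field has linear growth.

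Set $G(\tau,x):=F(x)-\kappa(\tau)q(x)+2x$, and define $\tilde G$ in the same way from $\tilde F,\tilde q$. By (1), $G(\tau,\cdot)$ is non-decreasing on $O_g$. Consequently
$$G(\tau,x-r_0\mathbf 1)\le\tilde G(\tau,x)\le G(\tau,x+r_0\mathbf 1).$$

By variation of constants, each $x\in\{X,Y\}$ satisfies
$$x(\tau)=e^{-2(\tau-s)}X(s)+\int_s^\tau e^{-2(\tau-r)}G(r,x(r))\,dr+\mathcal IN^x(\tau).$$
Similarly, (11) reads
$$\begin{aligned}Z(\tau)={}&e^{-2(\tau-s)}X(s)+\int_s^{s+1}e^{-2(\tau-r)}G(r,X(r))\,dr\\&+\int_{s+1}^\tau e^{-2(\tau-r)}\tilde G(r,Z(r))\,dr+\mathcal I\bar N(\tau)+\lambda\Theta(\tau)\mathbf 1 .\end{aligned}$$

Suppose that $X+r_0\mathbf 1\le Z\le Y-r_0\mathbf 1$ on $[s+1,\tau)$. Then the three integrands are ordered, and (10) gives
$$X(\tau)+\tfrac{c_1}4\Theta(\tau)\mathbf 1\le Z(\tau)\le Y(\tau)-\tfrac{c_1}4\Theta(\tau)\mathbf 1 .$$
This margin is at least $2r_0$. By right-continuity, the assumed inequalities never fail. ⋄

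### 5.3 The oscillation over a block

For $x\in\{X,Y\}$, let
$$V^x(\tau):=\sup_{r\ge\tau}x_1(r)-\inf_{r\ge\tau}x_1(r),\qquad V:=V^X+V^Y .$$
Each $V^x$ is non-increasing with values in $[0,1]$.

**Proposition 2.** *There is a constant $A_0$, independent of $\gamma$, such that on $\mathcal A_j$*
$$R_j\le C\,(V(s)-V(\bar s))+CT\big(S+K^{A_0}\delta(s)\big).$$

**Proof.** *Step 1 (choice of $\lambda$).* Let $u:=\partial_\lambda Z^\lambda$ and $v:=\partial_\tau Z^\lambda$. Let $A(\tau)$ be the Jacobian of $\tilde F-\kappa(\tau)\tilde q$ at $Z^\lambda(\tau)$. It has the form (3), by Lemmas 2 and 7. Differentiating (11) gives
$$u'=Au+\theta\mathbf 1,\qquad u(s+1)=\Theta(s+1)\mathbf 1,$$
$$v'=Av+\xi,\qquad\xi:=-\kappa'\tilde q(Z)+\psi'+\lambda\theta'\mathbf 1 .$$
By (8) and (9), $|\xi|\le K^9\theta$ and $|v(s+1)|\le2$.

We have $u\ge0$ and $u(\tau)\le e^2u(\lceil\tau\rceil)$. Lemma 7 gives $\int u(k)\,d\lambda\le Y(k)-X(k)$ for each integer $k\in[s+1,\bar s]$. Summing over $k$ and over the components, we find a value of $\lambda$ for which
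$$U:=\max_{[s+1,\bar s]}|u|\le CS .$$

Fix this value, and apply Proposition 1 from time $s+1$ with $L=K^9$ and $\theta_0=\Theta(s+1)\ge c\,\delta(s)/K$. For $\tau\ge s_j$ the elapsed time is at least $\ell_{j-1}^2-1$, whereas $L(L+\theta_0^{-1})\le e^{C\ell_{j-1}}$. So, for some $A_0\ge4$ independent of $\gamma$ and all $\tau\in[s_j,s_{j+1}]$,
$$|v(\tau)|\le C\max_{s+1\le r\le\tau}e^{-c(\tau-r)}\Gamma(v(r))+CS+K^{A_0}\delta(s). \tag{12}$$

*Step 2 (monotone motion is irreversible).* We claim that, for $s+1\le r\le s_{j+1}$,
$$\Gamma(v(r))\le6\,(V(r)-V(r+1))+CS+K^4\delta(s). \tag{13}$$

Suppose that $\Gamma:=\min_iv_i(r)\ge K^4\delta(s)$. By (9) and (11), $|v-\tilde F(Z)|\le\Gamma/8$ on $[s+1,\bar s]$. In particular $\tilde F(Z(r))\ge\frac78\Gamma\mathbf 1$.

The vector $Z-Z(r)$ is positive just after time $r$. As long as it is non-negative, the monotonicity of $\tilde F+\mathrm{Id}$ gives
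$$Z'\ge\tfrac34\Gamma\mathbf 1-(Z-Z(r)).$$
It therefore stays positive, and $Z(r+1)\ge Z(r)+\frac25\Gamma\mathbf 1$.

Put $z:=Z(r)+r_0\mathbf 1$ and $b:=\Gamma/6$. Then
$$F(z)\ge\tilde F(Z(r))-2r_0\mathbf 1\ge4b\mathbf 1,\qquad Y(r+1)\ge Z(r+1)\ge z+2b\mathbf 1 .$$
By Lemma 6(i), $M^Y$ is $K\delta(s)$-flat on $[s,\infty)$. Lemma 3(b) shows that $Y\ge z+b\mathbf 1$ on $[r+1,\infty)$. Hence
$$V^Y(r)-V^Y(r+1)\ge\inf_{[r+1,\infty)}Y_1-\inf_{[r,\infty)}Y_1\ge Z_1(r)+b-Y_1(r)\ge b-CS .$$

If instead $\min_i(-v_i(r))\ge K^4\delta(s)$, the same argument applies to $X\le Z$ with reversed inequalities. This proves (13).

*Step 3 (integration).* For $r\in[k,k+1]$ we have $V(r)-V(r+1)\le V(k)-V(k+2)$. Insert (13) in (12), bound the maximum of these terms by their sum over the integers $k$, and integrate. The sum telescopes, so
$$\int_{s_j}^{s_{j+1}}|v|\le C\,(V(s)-V(\bar s))+CT\big(S+K^{A_0}\delta(s)\big).$$
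Finally $|X-Z|\le CS$ by Lemmas 6(ii) and 7. ⋄

## 6 *A.s.* convergence

For $\rho\ge0$, set $\Psi_j(\rho):=\mathbb E\,(R_j-\rho)_+$. Lemma 5 allows us to eliminate the biased algorithm from Proposition 2.

**Lemma 8.** *There is a summable non-negative sequence $(a_j)$ such that, for $j$ large and all $\rho\ge K_j^{A_0}\delta(s_{j-1})$,*
$$\Psi_j(T_j^3\rho)\le a_j+K_j^{-1/3}\big(\Psi_{j-1}(\rho)+\Psi_j(\rho)+\Psi_{j+1}(\rho)\big).$$

**Proof.** Let $\chi(y):=\operatorname{sign}(y)\,(|y|-3\rho)_+$. This function is non-decreasing, and $y'-y\le\chi(y')-\chi(y)+6\rho$ for $y\le y'$. For an integer $k\in[s,\bar s]$, define
$$\Xi_{k,i}(x):=\chi(x_i(k)-x_i(s)).$$
Since $X(s)=Y(s)$, on $\mathcal A_j$ we have
$$S\le6n(T+1)\rho+S',\qquad S':=\sum_{k,i}\big(\Xi_{k,i}(Y)-\Xi_{k,i}(X)\big)\ge0 .$$
Proposition 2 then gives, on $\mathcal A_j$,
$$(R_j-T^3\rho)_+\le C\,(V(s)-V(\bar s))+CT\,S'. \tag{14}$$
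Both sides are always $O(T^2)$. So (14) also holds in expectation, up to a negligible error which is uniform in $\rho$.

Now
$$|\Xi_{k,i}(X)|\le(R_{j-1}+R_j+R_{j+1}-3\rho)_+\le\sum_{|l-j|\le1}(R_l-\rho)_+ .$$
Lemma 5 yields
$$\mathbb ES'\le n(T+1)\Big(K^{-1/2}\sum_{|l-j|\le1}\Psi_l(\rho)+o_j\Big)$$
and
$$\mathbb E\,[V(s)-V(\bar s)]\le3\,\mathbb E\,[V^X(s_{j-1})-V^X(s_{j+2})]+o_j .$$
The last expectation is summable in $j$ by telescoping, because the law of $X$ does not depend on $j$. We conclude since $CT^2K^{-1/2}\le K^{-1/3}$ for $j$ large. ⋄

**Theorem 2.** *Under the assumptions of Theorem 1(a), for every $\beta\in(0,1)$ there is an integer $J$ such that*
$$\sum_{j>J}\mathbb E\,\big(R_j-\delta(s_{j-J-1})^\beta\big)_+<\infty .$$

**Proof.** Choose $\gamma$ so that $1-(A_0+1)\gamma\ge\beta$, then $J$ so that $J\gamma/3\ge2(p-1)$. For large $j$, put
$$\delta_*:=\delta(s_{j-J-1}),\qquad\rho:=\delta_*^{1-A_0\gamma},\qquad P:=T_{j+J}^3,$$
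and define
$$\Pi_i:=\max_{|l-j|\le J-i}\Psi_l(P^i\rho),\qquad0\le i\le J .$$
We have $\Pi_0\le1$. The sequences $T_l$ and $K_l$ are non-decreasing, and $\rho\ge K_l^{A_0}\delta(s_{l-1})$ for $l\ge j-J$. Lemma 8 therefore gives
$$\Pi_{i+1}\le\max_{|l-j|\le J}a_l+3\,\delta_*^{\gamma/3}\,\Pi_i .$$
After $J$ iterations,
$$\Psi_j(P^J\rho)\le2\max_{|l-j|\le J}a_l+3^J\delta_*^{2(p-1)} .$$
The right side is summable in $j$ by (8).

Since $\ell_{l+1}\le C\ell_l^2$, the factor $P^J$ is bounded by a fixed power of $\log(1/\delta_*)$. So $P^J\rho\le\delta_*^\beta$ for $j$ large. ⋄

**Proof of Theorem 1.** (a) Theorem 2 implies that $R_j\to0$ *a.s.* By Lemma 6, *a.s.* the path $X$ eventually stays in $\mathcal G$, and $M^X(\tau+1)-M^X(\tau)\to0$. Therefore
$$\sup_{0\le r\le1}|X(\tau+r)-X(\tau)|\longrightarrow0,\qquad\int_\tau^{\tau+1}F(X(r))\,dr\longrightarrow0 .$$

Let $x$ be a limit point. It lies in $\mathcal G$, so its components are distinct. The set $\mathcal F(x):=\{F^\pi(x):\pi\in[0,1]^{n-1}\}$ is compact and convex. By dominated convergence, the distance from $F(y)$ to $\mathcal F(x)$ tends to 0 as $y\to x$. Letting $\tau\to\infty$ along a sequence with $X(\tau)\to x$, we get $0\in\mathcal F(x)$. Thus $x$ is an equilibrium.

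The limit set is compact and connected because $(X^t)$ is bounded and $|X^{t+1}-X^t|\to0$.

(b) If $p<3/2$, we may take $\beta=2(p-1)<1$ in Theorem 2. Together with (8), this gives $\sum_j\mathbb ER_j<\infty$. Hence $X$ is *a.s.* Cauchy, and its limit is an equilibrium by (a). ⋄

## 7 Conclusion

For a positive and strictly decreasing neighborhood function, and steps satisfying $(S_p)$ with $p<3/2$, the ordered one-dimensional S.O.M. converges whatever the stimuli distribution on $[0,1]$. In this setting, log-concavity is a sufficient condition for the limit to be unique, but it is not needed for the limit to exist.

Two questions are not settled here. The first concerns neighborhood functions of short range, such as the two-neighbor one, which [3] covers for log-concave stimuli. The entries of a column of $B$ in (3) are then no longer comparable, so Lemma 4 does not apply.

The second concerns the range $3/2\le p\le2$, where we only obtain a connected limit set of equilibria. The exponent $3/2$ comes from adding up displacements of order $\sqrt{\varepsilon_t}$ per unit of ODE time. Going beyond it by this method would require cancellations between these displacements.
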